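\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\by}{\bar{\bm{y}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bk}{\bm{k}}
\newcommand{\Pro}{\mathrm{Pr}^{\circ}}
\DeclareMathOperator{\ave}{ave}

\title{\bf A Short Proof of Coherence for the\\ Bayesian Estimator of Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the monotonicity theorems behind BESS, the Bayesian sample size
method of Bi and Ji. The central one, $n$-coherence, says that if the observed
effect is held at a value inside the alternative hypothesis, then the posterior
probability of that hypothesis eventually increases with the sample size. The
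original proof goes model by model, using estimates for beta and gamma functions
and the geometry of shrinking contours. We replace it with one elementary
inequality. Once the likelihood is divided by an upper bound for its values on
the null, the denominator of the posterior odds cannot grow, and the numerator
eventually must. The argument treats binary, continuous and count outcomes
together, with one or two arms, and does not need conjugate priors. In two-arm
binary trials it gives a single threshold for all control response rates, as the
worst-case form of the theorem requires. We also prove $e$-coherence and correct
the explicit threshold stated for the normal model.
\end{abstract}

\noindent{\it Keywords:} Clinical trial; Laplace's method; Monotonicity;
Posterior odds; Sample size.

\section{Introduction}

\subsection{Motivation}

A clinical trial can be sized by asking how many patients it takes for a given
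observed effect to be convincing. The Bayesian estimator of sample size (BESS)
of \citet{bj} formalizes this question. The investigator names an observed
effect $e$, the \emph{evidence}, and raises the sample size $n$ until the
posterior probability of the alternative, the \emph{confidence}, reaches a
target.

Two monotonicity results justify the procedure. Confidence increases with $e$
when $n$ is fixed ($e$-coherence). It also increases with $n$, from some
$n_{\min}$ on, when $e$ is fixed above the minimum effect of interest
($n$-coherence). The second result is the harder one, and its proof fills most
of the appendix of \citet{bj}. It does not follow merely from posterior
concentration, since a sequence may tend to one without ever becoming monotone.
Our purpose is to give it a short proof.

\subsection{Review of Related Results}

Earlier sample size criteria based on posterior probabilities include those of
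\citet{lz} and \citet{tm}. The coherence theorems are due to \citet{bj}, and we
know of no other proof of their $n$-coherence results. In contrast,
$e$-coherence is an instance of the classical theory of monotone likelihood
ratios \citep{kr}. Its one-arm case appears for general priors in
\citet[Lemma~2.4]{ew}, and we claim no novelty for our proof of it.

Several papers study related forms of monotonicity in $n$. \citet{hr} obtain
eventual monotonicity of \emph{expected} posteriors from precise asymptotics.
\citet[Theorem~4.1]{ew} show that posterior tails shrink along curves of
constant confidence; like us, they bound the one-step likelihood factor by a
constant on each side of a cutoff. \citet{pin} and \citet{aow} prove
monotonicity of gamma and beta tail probabilities at or near the center of the
distribution, and the former works with a ratio of integrals of powers, as we
do.

Weighing a set of low likelihood against a neighborhood of the maximum is the
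standard device of Laplace's method \citep{hwang} and of posterior consistency
\citep{schwartz}. On a finite space, eventual monotonicity of probabilities
proportional to a growing power is familiar from simulated annealing
\citep{mrs}. Our contribution is to apply the Laplace comparison to an
\emph{increment} of the numerator of the posterior odds, and to do so uniformly
in the data.

\subsection{Main Idea of the Proof}

With the sample means fixed, the likelihood of $n$ patients per arm is the $n$th
power of a single function $L$. Divide $L$ by a constant that bounds it on the
null $H_0$ but lies below its maximum, and call the result $r$. Under the prior
$\pi$, the posterior odds of the alternative $H_1$ are a fixed multiple of
\[
\int_{H_1} r^n\,d\pi \Big/ \int_{H_0} r^n\,d\pi .
\]
The denominator never increases, because $r\le 1$ on $H_0$. From $n$ to $n+1$
the numerator changes by $\int_{H_1} r^n(r-1)\,d\pi$. This integrand is at least
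$-1$ everywhere and grows geometrically near the maximum of $L$, so the change
is eventually positive. The odds therefore eventually increase.

Sections~\ref{sec:model} and~\ref{sec:conf} set up the model and the quantities
used by BESS. Section~\ref{sec:coh} states the results,
Section~\ref{sec:comp} compares the two approaches, and Section~\ref{sec:disc}
discusses their scope. All proofs are given in full in the Appendix, and none
relies on a result of \citet{bj}.

\section{Probability Model}\label{sec:model}

Arm $j$ has $n$ independent outcomes with true mean $\theta_j$ and sample mean
$\bar y_j$, where $j=0$ is control and $j=1$ is treatment. Both means lie in the
interval $I$ of Table~\ref{tab:models}. An arm with sample mean $x$ has
likelihood proportional to $\ell_x(t)^n$ at the parameter value $t$. As in
\citet{bj}, this formula is used for every $x\in I$, whether or not $nx$ is an
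integer.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|lll}
\hline
Model & $I$ & Relative likelihood $\ell_x(t)$ & $V(t)$\\
\hline
Binomial/Beta & $[0,1]$ & $t^x(1-t)^{1-x}/\{x^x(1-x)^{1-x}\}$ & $t(1-t)$\\
Normal/Normal & $\mathbb{R}$ & $\exp\{-(t-x)^2/(2\tau^2)\}$ & $\tau^2$\\
Poisson/Gamma & $[0,\infty)$ & $t^x\exp(-t)/\{x^x\exp(-x)\}$ & $t$\\
\hline
\end{tabular}
\caption{The three models and their variance functions $V$. Here $0^0=1$.}
\label{tab:models}
\end{table}

Each $\ell_x$ is continuous on $I$ and positive in the interior of $I$, with
\begin{equation}\label{eq:score}
\ell_x(x)=1,\qquad
\frac{d}{dt}\log \ell_x(t)=\frac{x-t}{V(t)}\quad\text{for interior } t.
\end{equation}
In a two-arm trial, put $\bth=(\theta_0,\theta_1)$, $\by=(\bar y_0,\bar y_1)$
and $L(\bth)=\ell_{\bar y_0}(\theta_0)\,\ell_{\bar y_1}(\theta_1)$. In a one-arm
trial $\theta_0$ is a known constant, and we put $\bth=\theta_1$,
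$\by=\bar y_1$ and $L(\bth)=\ell_{\bar y_1}(\theta_1)$.

For normal outcomes with known variance $\sigma^2$, a one-arm trial has
$\tau^2=\sigma^2$. \citet{bj} analyze two normal arms through paired differences,
with a prior on $\theta_1-\theta_0$. That is the one-arm model with $\theta_0=0$
and $\tau^2=2\sigma^2$, and we treat it as such.

Given a minimum effect of interest $\theta^*$, the hypotheses are
\[
H_0:\ \theta_1-\theta_0\le\theta^*
\qquad\text{and}\qquad
H_1:\ \theta_1-\theta_0>\theta^* .
\]
Let $\pi$ be a probability distribution under which the coordinates of $\bth$
are independent, with densities that are positive in the interior of $I$. This
includes the beta, normal and gamma priors of \citet{bj}. The hierarchical model
sets $\Pr(H=H_1)=q\in(0,1)$ and, given $H=H_j$, draws $\bth$ from $\pi$
conditioned on $H_j$. For this to be defined, both constants $C_j=\pi(H_j)$ must
be positive, which we assume throughout.

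\section{Confidence and Evidence}\label{sec:conf}

\subsection{Confidence}

The confidence is $\Pr(H=H_1\mid\by,n)$. By Bayes' theorem,
\begin{equation}\label{eq:odds}
\frac{\Pr(H=H_1\mid\by,n)}{\Pr(H=H_0\mid\by,n)}
=\frac{q\,C_0}{(1-q)\,C_1}\,R(\by,n),
\qquad
R(\by,n)=\frac{\int_{H_1}L^n\,d\pi}{\int_{H_0}L^n\,d\pi}.
\end{equation}
Some results of \citet{bj} are stated for $\xi=R/(1+R)$, the posterior
probability of $H_1$ under the prior $\pi$ itself. The confidence, $R$ and $\xi$
are strictly increasing functions of one another, so we may work with any of
them.

\subsection{Evidence}

The evidence is $e=\bar y_1-\theta_0$ with one arm and $e=\bar y_1-\bar y_0$
with two. For two arms with binary or count outcomes, $e$ does not determine
$\by$. BESS then either fixes $\bar y_0$ or, for binary outcomes, takes the
worst case
\begin{equation}\label{eq:min}
\Pr(H=H_1\mid e,n)=\min_{\by\in S_e}\Pr(H=H_1\mid\by,n),
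\qquad
S_e=\{\by\in[0,1]^2:\bar y_1-\bar y_0=e\}.
\end{equation}
The minimum is attained for each $e\in[-1,1]$, since $R$ is continuous in $\by$
by bounded convergence.

The proofs in \citet{bj} treat the set of pairs as independent of $n$, as in
\eqref{eq:min}. Their description of the algorithm, however, restricts it to
\emph{attainable} pairs, those for which $n\bar y_0$ and $n\bar y_1$ are
integers. We write $\Pro(H=H_1\mid e,n)$ for the minimum over attainable pairs,
defined when $ne$ is an integer, and we cover both versions.

\section{Coherence of BESS}\label{sec:coh}

\subsection{Property: $e$-Coherence}

We begin with the sample size held fixed.

\begin{theo}\label{theo:e}
Fix $n\ge1$ and $\theta^*$. In each model of Table~\ref{tab:models}, the
confidence is strictly increasing in $e$ for one-arm trials, and for two-arm
trials with $\bar y_0$ fixed. For two-arm binary trials, the worst-case
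confidences $\Pr(H=H_1\mid e,n)$ and $\Pro(H=H_1\mid e,n)$ are also strictly
increasing in $e$.
\end{theo}

\noindent This contains Theorem~1 of \citet{bj}. See Appendix~\ref{app:e} for
the proof.

\subsection{Condition: $n$-Coherence}

We now hold the evidence fixed and assume that $\delta=e-\theta^*>0$. One
statement covers all the models.

\begin{theo}\label{theo:n}
Take any model of Table~\ref{tab:models}, with one or two arms, and fix $\by$
with evidence $e>\theta^*$. There is an $n_{\min}$ such that
\begin{equation}\label{eq:step}
\Pr(H=H_1\mid\by,n+1)>\Pr(H=H_1\mid\by,n)
\qquad\text{for all } n\ge n_{\min}.
\end{equation}
\end{theo}

\noindent Appendix~\ref{app:n} gives the proof. We next record what more can be
said for each type of outcome.

\bigskip
\noindent\textbf{Case 1:} Binary outcomes.

The pair that attains the minimum \eqref{eq:min} may move with $n$. We therefore
need one threshold that serves every pair.

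\begin{theo}\label{theo:unif}
Consider a two-arm trial with binary outcomes and $e>\theta^*$. There is an
$n_{\min}$, depending only on $\delta$ and $\pi$, for which \eqref{eq:step}
holds for every $\by\in S_e$. Consequently $\Pr(H=H_1\mid e,n)$ is strictly
increasing in $n$ for $n\ge n_{\min}$. So is the minimum over any fixed finite
grid in $S_e$.
\end{theo}

\noindent Appendix~\ref{app:unif} gives the proof. Theorems~\ref{theo:n}
and~\ref{theo:unif} contain Propositions~1 and~2 and Theorem~2 of \citet{bj},
without the last one's requirement that the arms share a prior. The version for
attainable pairs is a supplement, proved in Appendix~\ref{app:lattice}.

\begin{prop}\label{prop:lattice}
In the setting of Theorem~\ref{theo:unif}, let the priors be
$\mathrm{Beta}(a_j,b_j)$ and let $e$ be rational with least positive denominator
$d$. Put $K=\sum_{j=0}^1(a_j+b_j+1/a_j+1/b_j+d+2)$. Then for every multiple $n$
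of $d$ with $n>K/\delta^2$,
\[
\Pro(H=H_1\mid e,n+d)>\Pro(H=H_1\mid e,n).
\]
\end{prop}

\bigskip
\noindent\textbf{Case 2:} Continuous outcomes.

Theorem~\ref{theo:n} shows that a threshold exists. Under a normal prior the
best threshold can be computed, as we do in Appendix~\ref{app:normal}.

\begin{prop}\label{prop:normal}
In the normal model, let the prior be $N(a,b)$, let $e>\theta^*$, and put
$\kappa=\tau^2/b$ and $x=e+\theta_0$. The change in confidence from $n$ to $n+1$
has the sign of
\begin{equation}\label{eq:normal}
\delta\sqrt{(n+\kappa)(n+1+\kappa)}-\kappa(a-x),
\end{equation}
which increases with $n$. In particular, if $x\ge0$, then \eqref{eq:step} holds
with
\[
n_{\min}=\max\left\{\left\lceil\frac{(a-\delta)\tau^2}{\delta b}\right\rceil,\,1\right\},
\]
and this equals $1$ when $a=0$.
\end{prop}

\begin{remark}
Theorem~3 of \citet{bj} states this threshold without the condition $x\ge0$,
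with a floor in place of the ceiling, and with $\sigma^2$ in place of $\tau^2$.
Each of the three corrections is needed.
\end{remark}

\noindent Table~\ref{tab:counter} gives one example for each, in that order. In
every row the confidence falls in the step that starts at their threshold.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|rrrr|cc}
\hline
Trial & $a$ & $b$ & $e$ & $\theta^*$ & Their $n_{\min}$ & Value of \eqref{eq:normal} there\\
\hline
One-arm & $0$ & $1$ & $-4$ & $-5$ & $1$ & $\sqrt6-4<0$\\
One-arm & $20$ & $10$ & $1$ & $0$ & $1$ & $\sqrt{2.31}-1.9<0$\\
Two-arm & $5$ & $1$ & $1$ & $0$ & $4$ & $\sqrt{42}-8<0$\\
\hline
\end{tabular}
\caption{Counterexamples to the uncorrected threshold, with $\sigma^2=1$ and
$\theta_0=0$.}
\label{tab:counter}
\end{table}

\bigskip
\noindent\textbf{Case 3:} Count outcomes.

Here BESS fixes the sample means, so nothing further is required.
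Theorem~\ref{theo:n} contains Proposition~3 and Theorem~4 of \citet{bj},
including the case of a zero sample mean.

\subsection{Trade-off Between Evidence and Sample Size}

The two kinds of coherence together show that stronger evidence needs fewer
patients. Suppose $(e,n)$ and $(e',n')$ give equal confidence, where
$e'>e>\theta^*$ and $n$ is at least the threshold for $e$. Then $n'<n$.
Otherwise, moving from $(e,n)$ to $(e,n')$ would not lower the confidence, and
moving on to $(e',n')$ would raise it.

\section{Comparison with the Original Proofs}\label{sec:comp}

For binary and count outcomes, \citet[Appendices A.7--A.9, A.11 and A.12]{bj}
compare the \emph{normalized} posterior densities at $n$ and $n+1$. They must
then control a ratio of normalizing constants. They show that it is monotone,
using log-convexity of the beta function in one model and a trigamma inequality
in the other, and they find its limit from gamma function asymptotics. With two
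arms, they go on to show that the two densities agree on a strictly convex closed
curve, that these curves shrink to a point, and that their tangent lines
converge.

The normalizing constant cancels in the odds \eqref{eq:odds}, and a single
number, a bound for $L$ on $H_0$, takes the place of the curves and tangents. All
of those steps are thus replaced by Lemma~\ref{lem:key} and the paragraph after
it, which serve every model and either number of arms.

The lemma is also quantitative, and this settles the worst case. Appendix~A.9 of
\citet{bj} takes the largest threshold among the minimizers at sample sizes up
to a cap $n_{\max}$, and does not bound it independently of the cap. The
threshold in Theorem~\ref{theo:unif} involves no cap.

\section{Discussion}\label{sec:disc}

The proof of $n$-coherence uses only two facts: the likelihood on the null stays
away from its overall maximum, and the prior puts mass near that maximum. It
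does not use conjugacy, prior independence of the arms, or the linear shape of
the boundary between the hypotheses.

The thresholds from Lemma~\ref{lem:key} are conservative. Outside the normal
model we do not identify the smallest $n_{\min}$, nor do we show that the
numerical searches of \citet{bj} find it. Our $n$-coherence results, like theirs,
concern fixed evidence. They make no claim about the rounded evidence
$\lfloor ne\rfloor/n$, which changes with $n$.

\begin{thebibliography}{99}

\bibitem[Arab et~al.(2020)]{aow}
Arab, I., Oliveira, P.~E. and Wiklund, T. (2020).
Convex transform order of Beta distributions with some consequences.
arXiv:2005.08204.

\bibitem[Bi and Ji(2024)]{bj}
Bi, D. and Ji, Y. (2024).
BESS: A Bayesian estimator of sample size.
arXiv:2404.07923. Numbering follows the version dated January 2026.

\bibitem[Ekstr\"om and Wang(2021)]{ew}
Ekstr\"om, E. and Wang, Y. (2021).
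Bayesian sequential composite hypothesis testing in discrete time.
arXiv:2108.10866.

\bibitem[Hart and Rinott(2022)]{hr}
Hart, S. and Rinott, Y. (2022).
Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and
Tur\'an's inequality. arXiv:2209.11728.

\bibitem[Hwang(1980)]{hwang}
Hwang, C.-R. (1980).
Laplace's method revisited: weak convergence of probability measures.
\emph{Annals of Probability} 8, 1177--1182.

\bibitem[Karlin and Rubin(1956)]{kr}
Karlin, S. and Rubin, H. (1956).
The theory of decision procedures for distributions with monotone likelihood
ratio. \emph{Annals of Mathematical Statistics} 27, 272--299.

\bibitem[Lee and Zelen(2000)]{lz}
Lee, S.~J. and Zelen, M. (2000).
Clinical trials and sample size considerations: another perspective.
\emph{Statistical Science} 15, 95--110.

\bibitem[Mitra et~al.(1986)]{mrs}
Mitra, D., Romeo, F. and Sangiovanni-Vincentelli, A. (1986).
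Convergence and finite-time behavior of simulated annealing.
\emph{Advances in Applied Probability} 18, 747--771.

\bibitem[Pinelis(2020)]{pin}
Pinelis, I. (2020).
Monotonicity properties of the gamma family of distributions.
arXiv:2012.13578.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965).
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4,
10--26.

\bibitem[Tan and Machin(2002)]{tm}
Tan, S.-B. and Machin, D. (2002).
Bayesian two-stage designs for phase II clinical trials.
\emph{Statistics in Medicine} 21, 1991--2012.

\end{thebibliography}

\appendix
\section{Appendix}

Below, ``posterior'' refers to the prior $\pi$, so that the posterior
probability of $H_1$ is $\xi$.

\subsection{Proof of Theorem~\ref{theo:e}}\label{app:e}

Raise the sample mean of one arm from $x$ to $x'$. Its unnormalized posterior
density is multiplied by $w=(\ell_{x'}/\ell_x)^n$, which is strictly increasing
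because $(\log w)'=n(x'-x)/V>0$ by \eqref{eq:score}. For any $s$ in the interior
of $I$, the mass above $s$ is multiplied by more than $w(s)$, and the mass below
$s$ by less. So the posterior probability of exceeding $s$ strictly increases.
For any other real $s$ it stays at $0$ or $1$. Taking $s=\theta_0+\theta^*$
proves the one-arm case.

With two arms, $\theta_0$ and $\theta_1$ are independent under the posterior.
Condition on $\theta_0$, take $s=\theta_0+\theta^*$, and average. The cutoff $s$
is interior with positive probability, since $C_0,C_1>0$. Hence $\xi$ strictly
increases in $\bar y_1$. Conditioning on $\theta_1$ shows in the same way that
$\xi$ strictly decreases in $\bar y_0$.

For the worst case, let $e<e'$ and start from a minimizer in $S_{e'}$. Lower
$\bar y_1$, and if it reaches $0$ raise $\bar y_0$, until the difference equals
$e$. This gives a point of $S_e$ with strictly smaller confidence. That point is
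attainable if the starting point is attainable and $ne$ is an integer.
\hfill$\square$

\subsection{Proof of Theorem~\ref{theo:n}}\label{app:n}

\begin{lemma}\label{lem:key}
Suppose that $L\le m$ on $H_0$ and $\pi(L\ge\rho m)\ge p$, where $m,p>0$ and
$\rho>1$. Then $R(\by,n+1)>R(\by,n)$ whenever $p\rho^n(\rho-1)>1$, and hence for
all $n$ beyond a threshold that depends only on $p$ and $\rho$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:key}:}
Put $r=L/m$, so that $R(\by,n)=\int_{H_1}r^n\,d\pi\big/\int_{H_0}r^n\,d\pi$. The
denominator is positive, and it is nonincreasing in $n$ because $r\le1$ on $H_0$.
The function $r^{n+1}-r^n$ is at least $-1$ everywhere. It is at least
$\rho^n(\rho-1)$ on the set $\{r\ge\rho\}$, which lies in $H_1$. The numerator
therefore changes by
\[
\int_{H_1}(r^{n+1}-r^n)\,d\pi\ \ge\ p\rho^n(\rho-1)-1\ >\ 0. \tag*{$\square$}
\]

\medskip
By \eqref{eq:score}, $\ell_x(t)$ strictly decreases from $1$ as $t$ moves away
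from $x$ in either direction. Every $\bth\in H_0$ differs from $\by$ by at least
$\delta/2$ in some coordinate. Hence $L\le m$ on $H_0$ for some $m\in(0,1)$.
Since $L$ is continuous and $L(\by)=1$, we have $L\ge\sqrt m$ on a neighborhood
of $\by$ in the parameter space, and this neighborhood has prior mass $p>0$. Apply
Lemma~\ref{lem:key} with $\rho=1/\sqrt m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:unif}}\label{app:unif}

We choose the constants of Lemma~\ref{lem:key} independently of $\by\in S_e$.
Put $\lambda=\exp(-\delta^2/4)<1$.

Since $V\le1/4$, integrating \eqref{eq:score} gives
$\ell_x(t)\le\exp\{-2(t-x)^2\}$, which is Pinsker's inequality for Bernoulli
distributions. On $H_0$ we have
$(\theta_0-\bar y_0)+(\bar y_1-\theta_1)\ge\delta$, so the squares of these two
terms sum to at least $\delta^2/2$. Thus $L\le\lambda^4$ on $H_0$.

On the square $Q=\lambda\by+[0,1-\lambda]^2\subset[0,1]^2$ we have
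$\theta_j\ge\lambda\bar y_j$ and $1-\theta_j\ge\lambda(1-\bar y_j)$. Each factor
of $L$ is then at least $\lambda$, so $L\ge\lambda^2$ on $Q$. Divide $[0,1]^2$
once and for all into equal square cells of side at most $(1-\lambda)/2$, and let
$p>0$ be the least prior mass of a cell. Since $Q$ contains a cell,
$\pi(Q)\ge p$.

Lemma~\ref{lem:key}, with $m=\lambda^4$ and $\rho=\lambda^{-2}$, now gives one
$n_{\min}$ for all $\by\in S_e$. Finally, let $S$ be $S_e$ or a fixed grid in it,
let $n\ge n_{\min}$, and let $\by$ minimize $R(\cdot,n+1)$ over $S$. Then
\[
\min_S R(\cdot,n+1)=R(\by,n+1)>R(\by,n)\ge\min_S R(\cdot,n). \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:lattice}}\label{app:lattice}

Let $N=n+d$, and let $\by\in S_e$ be attainable at size $N$. It suffices to
delete $d$ patients from each arm in a way that keeps the evidence at $e$ and
lowers $\xi$. We choose the deletion by randomized rounding.

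The numbers $d\bar y_0$ and $d\bar y_1$ have the same fractional part $f$. Round
both up with probability $f$, and both down otherwise. Call the result
$\bk=(k_0,k_1)$, and write $\ave$ for the average over this choice. Then
$\ave k_j=d\bar y_j$ and $k_1-k_0=de$. Since $N\bar y_j$ is an integer,
$k_j\le N\bar y_j$ and $d-k_j\le N(1-\bar y_j)$. We may therefore delete $k_j$
responders and $d-k_j$ nonresponders from arm $j$, leaving a pair
$\by^{\bk}\in S_e$ that is attainable at size $n$.

Let $w_{\bk}=\prod_j\theta_j^{k_j}(1-\theta_j)^{d-k_j}$ be the likelihood of the
deleted patients, and let $E$ denote posterior expectation given $(\by,N)$. Then
\begin{equation}\label{eq:delete}
\frac{1-\xi(\by^{\bk},n)}{1-\xi(\by,N)}
=\frac{E(1/w_{\bk}\mid H_0)}{E(1/w_{\bk})}.
\end{equation}
Put $h=\sum_j\{\bar y_j\log\bar y_j+(1-\bar y_j)\log(1-\bar y_j)\}$, with
$0\log0=0$. We have $\ave\log w_{\bk}=d(h+\log L)$, and $\log L\le-\delta^2$ on
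$H_0$ by Appendix~\ref{app:unif}. Jensen's inequality gives
\begin{equation}\label{eq:top}
\ave\log E(1/w_{\bk}\mid H_0)\ge d(\delta^2-h).
\end{equation}

The denominator on the right of \eqref{eq:delete} is a product over the arms.
Consider one arm, drop the index $j$, and write $x$ for its sample mean. Its
posterior is $\mathrm{Beta}(A,B)$ with $A=a+Nx$ and $B=b+N(1-x)$, so it
contributes
\[
\frac{\prod_{i=1}^{d}(A+B-i)}{\prod_{i=1}^{k}(A-i)\,\prod_{i=1}^{d-k}(B-i)}
\le\frac{(a+b+N)^d}{u^k\,v^{d-k}},
\]
where $u=\max\{a,nx-1\}\le A-k$ and $v=\max\{b,n(1-x)-1\}\le B-(d-k)$. Take
logarithms, average, divide by $d$, and add this arm's term of $h$. The result
is at most
\[
\log\frac{a+b+N}{n}+x\log\frac{nx}{u}+(1-x)\log\frac{n(1-x)}{v}.
\]
The first term is at most $(a+b+d)/n$. Since $nx\le u+1$ and $u\ge a$, the second
is at most $x/u\le(1+1/a)/n$. Likewise the third is at most $(1+1/b)/n$. Summing
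over the arms,
\begin{equation}\label{eq:bottom}
\ave\log E(1/w_{\bk})\le d(K/n-h).
\end{equation}
By \eqref{eq:top} and \eqref{eq:bottom}, the logarithm of \eqref{eq:delete} has
average at least $d(\delta^2-K/n)>0$. Hence
$\xi(\by^{\bk},n)<\xi(\by,N)$ for some $\bk$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:normal}}\label{app:normal}

Put $s_n=\sqrt{n+\kappa}$. The posterior is normal with mean
$x+\kappa(a-x)/s_n^2$ and standard deviation $\tau/s_n$, and $H_1$ is the
half-line above $x-\delta$. With $\Phi$ the standard normal distribution
function, it follows that $\xi=\Phi(g_n/\tau)$, where
$g_n=\delta s_n+\kappa(a-x)/s_n$. Now
\[
g_{n+1}-g_n=\frac{s_{n+1}-s_n}{s_ns_{n+1}}\,
\bigl\{\delta s_ns_{n+1}-\kappa(a-x)\bigr\},
\]
which has the sign of \eqref{eq:normal}. If $x\ge0$ and
$n\ge\kappa(a-\delta)/\delta$, then
$\delta s_ns_{n+1}>\delta(n+\kappa)\ge\kappa a\ge\kappa(a-x)$, so this sign is
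positive. \hfill$\square$

\end{document}
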